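# The Equivalent Kernels of Rectified MLPs with Arbitrary Symmetric Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

A wide ReLU or Leaky ReLU network with IID weights is usually assigned the composed Arc-Cosine Kernel, which degenerates with depth. We determine the kernel for all symmetric IID weight distributions with the standard variance. The distributions may depend on the width and the layer, and no further moment or tail condition is imposed. Whenever its layers have deterministic kernels, a plain MLP behaves like a network in which every layer reads all earlier layers. The strengths of these hidden skip connections are the exit probabilities of a one-dimensional random walk. Conversely, every pattern of skip connections occurs, up to scaling and arbitrarily small error. Among fixed distributions that obey the Central Limit Theorem, we identify exactly those that give the Arc-Cosine Kernel. Finally, for norm-preserving networks with one distribution in all hidden layers, we give a necessary and sufficient condition for degeneracy in depth. Some symmetric IID distributions avoid it, even though every neuron has a Gaussian limit.

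## 1. Introduction

An infinitely wide random network is commonly studied through its equivalent kernel (Neal, 1996). For Gaussian weights and ReLU activations this is the Arc-Cosine Kernel (Cho & Saul, 2009). Composing it many times makes all inputs look alike (Daniely et al., 2016). Standard remedies add skip connections (Hayou et al., 2021) or make the activation nearly linear (Li et al., 2022).

Tsuchida et al. (2018) asked how much of this depends on the weight distribution. For one layer, they recovered the Gaussian kernel for rotationally-invariant weights, and asymptotically for centered IID weights with a finite third moment. They composed the kernel to obtain a degenerate fixed point, and suggested that powerful deep MLPs need asymmetric, non-centered, non-IID parameters. Two questions remain. Which kernels can IID weights produce? Which distributions lead to the fixed point?

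In this work we answer both for symmetric weights, in the settings described below. Theorem 2 computes the kernels and Proposition 3 is its converse. Corollary 4 shows that the Central Limit Theorem (CLT) for the weights does not determine the kernel. Theorem 5 characterizes degeneracy.

The mechanism is as follows. A vanishing fraction of a layer can hold a fixed fraction of its squared norm, or *energy*. Each such neuron is dominated by one incoming term, which it copies without Gaussian mixing. Several layers later this energy may be spread over the typical neurons again, having bypassed the mixing in between.

## 2. Preliminaries

Fix $a\in[0,1)$ and put
$$\sigma(u)=\gamma(u_+-au_-),\qquad \gamma^2=\frac2{1+a^2},\qquad b=\frac{2a}{1+a^2},$$
so that $\sigma(u)^2+\sigma(-u)^2=2u^2$. We follow $N$ inputs at once. Each neuron is then a vector in $\mathbb R^N$, on which $\sigma$ acts coordinatewise.

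Layer $0$ is an ordinary Gaussian layer: $z^0_1,\dots,z^0_{n_0}$ are IID $\mathcal N(0,K_0)$, where $K_0\ne0$ is the Gram matrix of the inputs. For $\ell\ge1$,
$$z_i^\ell=\sum_{j=1}^{n_{\ell-1}}W^\ell_{ij}\,\sigma(z_j^{\ell-1}),\qquad 1\le i\le n_\ell .$$
The weights are independent. Those of layer $\ell$ are copies of a symmetric variable $W^\ell$ with
$$\mathbb E(W^\ell)^2=1/n_{\ell-1}.\tag{1}$$
Given the factor $\gamma$, this is the initialization of He et al. (2015). The widths and distributions depend arbitrarily on an index $n$, and every width tends to infinity with $n$.

The empirical kernel of layer $\ell$ is
$$G_\ell=\frac1{n_\ell}\sum_i\sigma(z^\ell_i)\sigma(z_i^\ell)^T .$$
The layer has an *equivalent kernel* if $G_\ell$ converges in probability to a constant matrix. The *normalized kernel* is the corresponding cosine similarity.

For $Z\sim\mathcal N(0,K)$, the Arc-Cosine map is $T(K)=2\mathbb E[Z_+Z_+^T]$. It preserves variances and sends the correlation $\cos\theta$ to $(\sin\theta+(\pi-\theta)\cos\theta)/\pi$.

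With independent uniform signs $\varepsilon_m$, define $\sigma_0(z)=z$ and $\sigma_m(z)=\sigma(\varepsilon_m\sigma_{m-1}(z))$. On average, each step preserves a positive product of two coordinates and multiplies a negative one by $b$. Hence
$$\mathbb E[\sigma_m(Z)\sigma_m(Z)^T]=T_m(K):=b^mK+(1-b^m)T(K).$$
The classical recursion is $K_\ell=T_1(K_{\ell-1})$.

Hanin (2023) and Golikov & Yang (2022) proved that this recursion is universal in deep networks under moment conditions. Celli (2026) and Giovagnini et al. (2026) give rates. Jakub & Nica (2024) analyze its finite-width corrections for Gaussian weights.

Other work leaves the Gaussian class. Jung et al. (2021) treat heavy-tailed weights with activations that grow more slowly than a rectifier. Favaro et al. (2022) and Bordino et al. (2023) show that stable tails survive a ReLU and change the normalization by a logarithm. This is the closest precursor of the effect studied here. Lee et al. (2022) obtain mixtures of Gaussian processes from weights that share random neuron-wise variances. To our knowledge, no earlier work classifies the kernels allowed by (1), or the distributions whose kernels degenerate.

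Our proofs borrow the size-biased walk from multiplicative cascades and branching random walks (Kahane & Peyrière, 1976; Lyons, 1997). They also use an ideal metric of Zolotarev (1976) and classical fluctuation theory (Spitzer, 1956).

## 3. Equivalent Kernels for General Weight Distributions

### 3.1. The Limit of a Deep Network

Choose a weight in proportion to its square, and take the logarithm of its size. That is, let $\xi_1,\xi_2,\dots$ be independent with
$$\mathbb P(\xi_\ell\in B)=n_{\ell-1}\,\mathbb E\big[(W^\ell)^2;\ \log|W^\ell|\in B\big].$$
The *energy walk* is $S_{r\ell}=\xi_{r+1}+\dots+\xi_\ell$, with $S_{\ell\ell}=0$. Two heights matter. Height $0$ corresponds to a neuron of order one. Height $c_\ell=\frac12\log n_\ell$ corresponds to a neuron as large as its whole layer.

**Hypothesis 1.** The variables $(S_{r\ell},\,S_{r\ell}-c_\ell)_{r<\ell}$ converge jointly in distribution to $[-\infty,\infty]$-valued variables $(s_{r\ell},s'_{r\ell})_{r<\ell}$.

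By compactness, every sequence of networks has a subsequence satisfying Hypothesis 1.

The event that the walk from layer $r$ stays between the two heights, and far from both, is
$$A_{r\ell}=\{s_{rm}=+\infty\text{ and }s'_{rm}=-\infty\text{ for all }r<m\le\ell\}.$$
In particular $A_{rr}$ is the sure event. Define numbers $q_{r\ell}$ and finite measures $p_{r\ell}$ on $[0,\infty)$ by
$$q_{r\ell}=\mathbb P(A_{r\ell}),\qquad p_{r\ell}(du)=\mathbb P(A_{r,\ell-1},\ e^{s_{r\ell}}\in du).$$
Starting from $Z_0\sim\mathcal N(0,K_0)$, write $Y_{r\ell}=\sigma_{\ell-r}(Z_r)$ and define the law of $Z_\ell$ by
$$\log\mathbb E e^{i\langle v,Z_\ell\rangle}=-\sum_{r<\ell}\int\mathbb E\,\frac{1-\cos(u\langle v,Y_{r\ell}\rangle)}{u^2}\;p_{r\ell}(du).\tag{2}$$
At $u=0$ the fraction means $\frac12\langle v,Y_{r\ell}\rangle^2$. Thus $Z_\ell$ is symmetric and infinitely divisible, with finite variance. Finally, the energy arriving at the upper height is
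$$e_\ell=\sum_{r<\ell}\mathbb P(A_{r,\ell-1},\ s'_{r\ell}\text{ is finite})\;\mathbb E|Z_r|^2 .$$

**Theorem 2.** Assume Hypothesis 1. Let $L\geq1$, and suppose that $e_\ell=0$ for $1\le\ell<L$.

1. Any fixed number of neurons $z^L_i$ converge in distribution to independent copies of $Z_L$.
2. If $e_L=0$, then in probability
$$G_L\to\sum_{r=0}^Lq_{rL}\;\mathbb E\big[Y_{r,L+1}Y_{r,L+1}^T\big].\tag{3}$$
3. If $e_L>0$, then no subsequence of $\operatorname{tr}G_L$ converges in probability to a constant.

The proof is in Appendix A. It follows that layers $1,\dots,L$ all have equivalent kernels exactly when $e_1=\dots=e_L=0$, and that (3) lists all such kernels.

If each $p_{r\ell}$ is concentrated at $0$, the neurons have Gaussian limits. Identifying $p_{r\ell}$ with its mass, their covariances satisfy
$$K_\ell=\sum_{r<\ell}p_{r\ell}\,T_{\ell-r}(K_r).\tag{4}$$
For ReLU, this is the recursion of a Gaussian network whose layer $\ell$ is connected to every earlier layer, as in the architecture of Huang et al. (2017).

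### 3.2. Every Pattern of Skip Connections Occurs

**Proposition 3.** Let $P_{r\ell}$, $0\le r<\ell\le L$, be any finite measures on $[0,\infty)$, and let $\epsilon>0$. There are weight distributions, with equal widths and $e_1=\dots=e_L=0$, and constants $\delta_\ell>0$, such that the vectors $Z_\ell/\delta_\ell$ satisfy (2) with measures within $\epsilon$ of $P_{r\ell}$ in total variation.

*Proof.* Take width $n$ and $H=\sqrt{\log n}$. Set $\delta_0=1$ and $\delta_m=\eta\delta_{m-1}^2$, with $\eta$ small.

For each $r<\ell$, with probability $(\delta_\ell/\delta_r)^2P_{r\ell}(dv)$, let $\xi_\ell$ be a *step of type $r$*:
$$\xi_\ell=-(\ell-1-r)H+\log(v\delta_\ell/\delta_r),$$
where the logarithm is clipped to $[-\sqrt H,\sqrt H]$. With the remaining probability, which is $1-O(\eta^2)$, let $\xi_\ell=H$.

Since $\mathbb Ee^{-2\xi_\ell}\le n$ for large $n$, this law comes from a symmetric weight satisfying (1), with the leftover mass at zero. Since $H=o(\log n)$, all $s'_{r\ell}=-\infty$. Call the coefficient of $H$ in $S_{r\ell}$ its *level*. Then $s_{r\ell}=+\infty$ exactly when the level is positive.

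Rescaling the vectors by $1/\delta_\ell$ multiplies $p_{r\ell}$ by $(\delta_r/\delta_\ell)^2$ and maps $u$ to $u\delta_r/\delta_\ell$. The rescaled measure has three parts.

- Steps $H$ followed by a step of type $r$ contribute $(1-O(\eta^2))P_{r\ell}$.
- Steps $H$ followed by a step of type $r'<r$ contribute mass $O(\delta_r^2/\delta_{r'}^2)=O(\eta^2)$.
- Any other contributing path has a last step different from $H$ at some layer $m$ strictly between $r$ and $\ell$. Its level at $m$ is positive, so its final step must have type at most $m-1$. These paths contribute mass
$$O\Big(\frac{\delta_r^2}{\delta_\ell^2}\cdot\frac{\delta_m^2}{\delta_{m-1}^2}\cdot\frac{\delta_\ell^2}{\delta_{m-1}^2}\Big)=O(\eta^2).$$

Taking $\eta$ small completes the proof. ∎

### 3.3. Fixed Distributions That Obey the CLT

Let $W$ be a fixed symmetric variable, not identically zero, and put $U(x)=\mathbb E[W^2;|W|\le x]$. Suitably normalized sums of copies of $W$ have a Gaussian limit exactly when $U$ is slowly varying (Feller, 1971, XVII.5). The variance may be infinite. By homogeneity, the normalized kernel does not depend on how the weights are scaled.

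**Corollary 4.** Suppose that $U$ is slowly varying, all widths equal $n$, and the weights of each layer $\ell\ge1$ are scaled copies of $W$. The normalized kernels converge in probability to those of the Gaussian network, for all nonzero inputs and all depths, if and only if
$$U(x^2)/U(x)\to1\qquad(x\to\infty).\tag{5}$$

The proof is in Appendix B. Condition (5) allows infinite variance, for example $U(x)\sim\log\log x$. It fails when $U(x)$ is of order $\log x$.

## 4. Worked Examples

In both examples the widths equal $n$, and we write $p_m,q_m$ for the coefficients with $\ell-r=m$.

First, take Student's t-distribution with two degrees of freedom, for which $U(x)\sim2\log x$. After the truncation in Appendix B, $\xi_\ell/c_\ell$ converges to the uniform law on $[-1,1]$. From any point of $[0,1]$, one step enters $(0,1)$ with constant density $1/2$. From a uniform point of $(0,1)$, it falls below $0$ with probability $1/4$. Hence
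$$q_m=2^{-m},\qquad p_1=\tfrac12,\qquad p_m=2^{-m-1}\quad(m\ge2).$$
The CLT scaling $W/\sqrt{n\log n}$ is asymptotically $\sqrt2$ times the scaling of Appendix B. With it, the network converges to a Gaussian process with kernel
$$K_\ell=T_1(K_{\ell-1})+\frac12\sum_{m=2}^{\ell}T_m(K_{\ell-m}).\tag{6}$$
For ReLU and orthogonal inputs, the correlation in $K_2$ is about $0.435$, against $0.494$ for Gaussian weights.

Second, fix $\alpha\in(0,1)$. Let $W=\pm\sqrt{\log n}$ with total probability $(1-\alpha)/(n\log n)$, and $W=\pm w_n$ otherwise, with $w_n$ determined by (1). The walk either rises by $\frac12\log\log n$, or falls by $\frac12\log n+O(1)$. The probabilities are $1-\alpha$ and $\alpha$, so $q_m=(1-\alpha)^m$ and $p_m=\alpha(1-\alpha)^{m-1}$. For ReLU, the limits $\bar G_\ell$ in (3) satisfy
$$\bar G_\ell=(1-\alpha)\bar G_{\ell-1}+\alpha\,T(\bar G_{\ell-1}).$$
Up to scale, this is the recursion of a residual network (Hayou et al., 2021). Here it comes from a plain MLP whose weights take four values.

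## 5. Implications for Deep Networks

### 5.1. The Degenerate Fixed Point

Let all widths equal $n$, and use the same distribution in all layers $\ell\ge1$. Take two unit inputs with cosine $\rho$. We say that the initialization *preserves norms* if $\operatorname{tr}G_\ell\to2$ in probability for every $\ell$. This is what (1) is designed to achieve.

Over many layers, the slopes of $\sigma$ also move energy between heights. Let $\hat g_1,\hat g_2,\dots$ be IID and independent of the walk, equal to $\gamma$ with probability $1/(1+a^2)$ and to $\gamma a$ otherwise. Put
$$t_{r\ell}=s_{r\ell}+\sum_{i=r+1}^{\ell}\log\hat g_i,\qquad t_\ell=t_{0\ell}.$$

**Theorem 5.** Assume Hypothesis 1, and suppose that the initialization preserves norms. The normalized kernel of layer $\ell$ converges in probability to a number $k_\ell(\rho)$, which is nondecreasing in $\ell$. If
$$\sum_{\ell\ge1}\frac{\mathbb P(t_\ell\le0)}{\ell}=\infty,\tag{7}$$
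then $k_\ell(\rho)\to1$ for every $\rho$. Otherwise, $\lim_\ell k_\ell(\rho)<1$ for every $\rho<1$.

The proof is in Appendix C. It also shows that norms are preserved exactly when $s'_{0\ell}=-\infty$ almost surely for all $\ell$. This holds in the following three cases.

**Fixed distributions of finite variance.** Here $t_\ell=-\infty$, and we recover the degeneracy described by Tsuchida et al. (2018).

**Sparse weights.** Let $W=\pm d^{-1/2}$ with total probability $d/n$, and $W=0$ otherwise. For ReLU, $t_\ell=\frac\ell2\log(2/d)$. The kernel degenerates if and only if $d\ge2$.

**Gaussian neurons without degeneracy.** Let $H=\sqrt{\log n}$. Give $|W|$ the density $1/(3Hnw^3)$ on $[e^{-H},e^{2H}]$, with the remaining mass at zero. Then $\xi_\ell/H$ is uniform on $[-1,2]$. All $s_{r\ell}$ are infinite, so every $Z_\ell$ is Gaussian, and it is nonzero because $p_1=1/3$. The probabilities in (7) decay exponentially. This one IID distribution, chosen without reference to depth, therefore keeps any two distinct directions apart at infinite depth.

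### 5.2. Initialization

The CLT normalization need not stabilize a deep network. By (6), Student weights $W/\sqrt{n\log n}$ give unit inputs the variances $v_0=v_1=1$ and $v_{\ell+1}=2v_\ell-\frac12v_{\ell-1}$. Thus
$$v_\ell=\tfrac12\big[(1+2^{-1/2})^\ell+(1-2^{-1/2})^\ell\big].$$
To keep the limiting variance bounded away from $0$ and $\infty$, the weights should be $W/\sqrt{(1+2^{-1/2})\,n\log n}$.

## 6. Conclusion

The equivalent kernels of a rectified MLP depend on its symmetric IID weights only through one random walk. The excursions of the walk act as skip connections. In the homogeneous, norm-preserving case, its escape to infinity decides whether the kernel degenerates.

The results assume zero biases and take width to infinity before depth. They make no claim about training or practical widths. They do not describe the layers beyond the first random kernel. When the limit in (3) is zero, a different normalization is needed to identify the normalized kernel.

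## A. Proof of Theorem 2

Let $\mathcal F$ be the class of even functions on $\mathbb R^N$ with $f(0)=0$ and
$$|f(z)-f(z')|\le|z-z'|\,(|z|+|z'|).$$
For locally Lipschitz $f$, this inequality is equivalent to $|\nabla f(z)|\le2|z|$ almost everywhere.

The class is closed under averaging and under $f\mapsto f^s$, where $f^s(z)=e^{-2s}f(e^sz)$. Up to a factor of $2$, it is closed under
$$f\mapsto\bar f,\qquad \bar f(z)=\tfrac12\big[f(\sigma(z))+f(\sigma(-z))\big],$$
and under multiplication by $\chi(\log|z|)$ for any $1$-Lipschitz $\chi:\mathbb R\to[0,1]$. It contains positive multiples of all quadratic forms and of $1-\cos\langle v,z\rangle$.

**Lemma 6.** Let $\zeta_j$ be finitely many independent symmetric vectors, with $V=\sum_j\mathbb E|\zeta_j|^2$. For $\beta>0$, put $u=\sum_j\zeta_j1_{|\zeta_j|\le\beta}$. For every $f\in\mathcal F$,
$$\Big|\mathbb Ef\Big(\sum_j\zeta_j\Big)-\mathbb Ef(u)-\sum_j\mathbb E[f(\zeta_j);|\zeta_j|>\beta]\Big|\le\frac{4V}\beta\Big(\sqrt V+\frac V\beta\Big).$$

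*Proof.* If $|y|\le|x|$, then $|f(x+y)-f(x)|\le3|x||y|$ and $|f(y)|\le|x||y|$. Hence $|f(x+y)-f(x)-f(y)|\le4|x||y|$ for all $x,y$.

Add the terms $v_j=\zeta_j1_{|\zeta_j|>\beta}$ to $u$ one at a time. The error is at most $4\sum_j|v_j|(|u|+\sum_{i<j}|v_i|)$. When $v_j\ne0$, the vector $u$ equals the same sum with index $j$ omitted. That sum is independent of $v_j$ and has second moment at most $V$. Finally, $\sum_j\mathbb E|v_j|\le V/\beta$. ∎

**Setup.** By Skorokhod's theorem, assume that the walks converge almost surely. Take the $Y_{r\ell}$ independent of them. Choose $R=R_n\to\infty$, with $R=o(c_\ell)$ for $\ell\le L$, so slowly that the following holds. Each of the finitely many variables $S_{r\ell}/R$ and $(S_{r\ell}-c_\ell)/R$ diverges in probability on the event where its numerator has an infinite limit.

Up to probability $o(1)$, the event $A_{r\ell}$ then equals
$$\{R<S_{rm}<c_m-R\text{ for all }r<m\le\ell\},$$
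which is independent of $\xi_{\ell+1}$.

Let $\mu_\ell$ be the empirical distribution of the vectors $\sigma(z_i^\ell)$. We prove by induction that, in probability,
$$\mu_\ell(f_n)-\sum_{r\le\ell}\mathbb E\big[f_n^{S_{r\ell}}(Y_{r,\ell+1});A_{r\ell}\big]\to0\tag{8}$$
for every deterministic sequence $f_n\in\mathcal F$, and
$$\max_i|z_i^\ell|^2/n_\ell\to0.\tag{9}$$
Quadratic forms in (8) give (3). For $\ell=0$, both statements follow from the Gaussian fourth moment.

Assume them for $\ell-1$, and condition on that layer. Until the end of this appendix, expectations of network variables are conditional and limits are in probability. A new neuron is $z=\sum_j\zeta_j$, where $\zeta_j=W_j^\ell\sigma(z_j^{\ell-1})$.

**Step 1: the incoming terms.** Let $\Pi$ be the sum of the laws of the $\zeta_j$. By the definition of $\xi_\ell$, we have $\Pi(f)=\mu_{\ell-1}(\mathbb Ef^{\xi_\ell})$. Therefore
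$$\Pi(f_n)-\sum_{r<\ell}\mathbb E\big[f_n^{S_{r\ell}}(Y_{r\ell});A_{r,\ell-1}\big]\to0.\tag{10}$$
In particular, $V=\Pi(|\cdot|^2)$ converges to a constant.

Divide the terms into four ranges.

| Range | Values of $\log\lvert\zeta\rvert$ | Event for the walk |
|---|---|---|
| I | $(-\infty,R]$ | $s_{r\ell}<\infty$ |
| II | $(R,c_\ell-R]$ | $s_{r\ell}=\infty,\ s'_{r\ell}=-\infty$ |
| III | $(c_\ell-R,c_\ell+R]$ | $s'_{r\ell}$ finite |
| IV | $(c_\ell+R,\infty)$ | $s'_{r\ell}=\infty$ |

Relation (10) remains true when $\Pi$ is restricted to a range and the expectation to the matching event. To see this, bound the indicator of the range above and below by $1$-Lipschitz cutoffs that differ from it only within distance $1$ of the endpoints. On $\{Y_{r\ell}\ne0\}$, both cutoffs at $S_{r\ell}+\log|Y_{r\ell}|$ converge in probability to the indicator of the event, by the choice of $R$. Now use $|f_n^s(y)|\le|y|^2$ and dominated convergence.

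**Step 2: a typical neuron.** Let $u$ be the sum of the terms in range I. Its characteristic function at $v$ is $\prod_j(1-x_j)$, where
$$x_j=\mathbb E[1-\cos\langle v,\zeta_j\rangle;\ |\zeta_j|\le e^R]\le\frac{|v|^2|\sigma(z_j^{\ell-1})|^2}{2n_{\ell-1}}.$$
By (9), $\max_jx_j\to0$. By Step 1, $-\sum_jx_j$ converges to the right side of (2), and $\mathbb E|u|^2\to\mathbb E|Z_\ell|^2$. So the law of $u$ converges to that of $Z_\ell$ in the quadratic Wasserstein metric. Consequently,
$$\sup_{f\in\mathcal F}|\mathbb Ef(u)-\mathbb Ef(Z_\ell)|\to0.\tag{11}$$
Also $\mathbb P(z\ne u)\le Ve^{-2R}\to0$. The neurons are conditionally IID, so assertion 1 follows.

**Step 3: the case $e_\ell=0$.** The expected number of range IV terms in the entire layer is at most $Ve^{-2R}\to0$. By Step 1, the integral of $|\cdot|^2$ against $\Pi$ over range III tends to $e_\ell=0$. If $\tilde z_i$ keeps only the terms in ranges I and II, it follows that
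$$\frac1{n_\ell}\sum_i|z_i^\ell-\tilde z_i|^2\to0.$$
By Cauchy–Schwarz, it suffices to prove (8) and (9) for the $\tilde z_i$.

Independence and symmetry give
$$\mathbb E|\tilde z_i|^4\le3V^2+n_\ell e^{-2R}V=o(n_\ell).$$
This proves (9) by a union bound. By Chebyshev's inequality, it also shows that the empirical mean of $f_n(\sigma(\tilde z_i))$ is $\mathbb E\bar f_n(\tilde z_1)+o(1)$. Lemma 6 with $\beta=e^R$, together with (11) and Step 1, gives
$$\mathbb E\bar f_n(\tilde z_1)=\mathbb E\bar f_n(Z_\ell)+\sum_{r<\ell}\mathbb E\big[\bar f_n^{\,S_{r\ell}}(Y_{r\ell});A_{r\ell}\big]+o(1).$$
Homogeneity gives $\mathbb E\bar f^{\,s}(Y_{r\ell})=\mathbb Ef^s(Y_{r,\ell+1})$. This proves (8), closes the induction, and proves assertion 2.

**Step 4: the case $e_\ell>0$.** Apply (10) with a cutoff of large fixed width around $c_\ell$. For some constant $c>0$, with probability tending to one, $\sum_j\mathbb P(|\zeta_j|>c\sqrt{n_\ell})$ lies between two positive multiples of $1/n_\ell$.

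Lévy's inequality states that $\mathbb P(\max_j|\zeta_j|>x)\le2\mathbb P(|z|>x)$. Moreover, $|\sigma(z)|^2+|\sigma(-z)|^2=2|z|^2$. Hence $X=|\sigma(z)|^2/n_\ell$ exceeds $c^2$ with probability at least $c'/n_\ell$.

Suppose that $\operatorname{tr}G_\ell\to m$ along a subsequence. Then $(\mathbb Ee^{-\lambda X})^{n_\ell}\to e^{-\lambda m}$, so $n_\ell\mathbb E(1-e^{-\lambda X})\to\lambda m$. Subtracting the case $\lambda=2$ from twice the case $\lambda=1$ gives $n_\ell\mathbb E(1-e^{-X})^2\to0$. This is a contradiction, and assertion 3 follows. ∎

## B. Proof of Corollary 4

Slow variation gives $x^2\mathbb P(|W|>x)=o(U(x))$, and a sequence $x_n=n^{1+o(1)}$ with $n^2U(x_n)/x_n^2\to1$ (Feller, 1971, XVII.5). With probability tending to one, no copy of $W$ in a fixed number of layers exceeds $x_n$ in size. We may therefore use the weights
$$W1_{|W|\le x_n}/y_n,\qquad y_n=\sqrt{nU(x_n)}=n^{1/2+o(1)},$$
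which satisfy (1). For these, $\xi_\ell\le c_\ell+o(1)$ and
$$\mathbb P(\xi_\ell\le s)=U(\min(e^sy_n,x_n))/U(x_n).$$

If $U$ is bounded, then (5) holds and $\xi_\ell\to-\infty$ in probability. Theorem 2 gives the classical recursion.

Suppose that $U$ is unbounded. By slow variation, the probability that $\xi_\ell$ lies in an interval of fixed length tends to zero, uniformly in the position of the interval. Thus in every subsequential limit all $s_{r\ell}$ and $s'_{r\ell}$ are infinite. So every $e_\ell$ vanishes and (4) applies.

Put $\theta_n=\mathbb P(\xi_1\le0)=U(y_n)/U(x_n)$. By monotonicity and iteration, if $U(x^\lambda)/U(x)\to1$ for one $\lambda>1$, then this holds for all $\lambda>1$. Hence $\theta_n\to1$ is equivalent to (5). In that case $\xi_\ell\to-\infty$, and the classical recursion follows again.

Otherwise, $\theta_n\to\theta<1$ along a subsequence. Then $p_{01}=\theta$ and $q_{01}=1-\theta$. For unit inputs with cosine $\rho<1$, the normalized kernel of layer $1$ tends to
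$$\theta\,T_1(T_1\rho)+(1-\theta)\,T_2\rho .$$
The Gaussian value $T_1(T_1\rho)$ exceeds this by $(1-\theta)(1-b)\,[T(T_1\rho)-T\rho]$. The excess is positive, because $T_1\rho>\rho$ and $T$ is strictly increasing. ∎

## C. Proof of Theorem 5

### C.1. Reduction to a Tree

Suppose that $\mathbb P(s'_{0\ell}>-\infty)>0$, with $\ell$ minimal. On this event, for $0<m<\ell$,
$$S_{0m}=(S_{0\ell}-c_\ell)-(S_{m\ell}-c_\ell)\to\infty,$$
so $A_{0,\ell-1}$ holds. If $e_\ell>0$, Theorem 2 rules out norm preservation. If $e_\ell=0$, then
$$\lim\operatorname{tr}G_\ell=\sum_{r<\ell}\big(p_{r\ell}[0,\infty)+q_{r\ell}\big)\mathbb E|Z_r|^2<\sum_{r<\ell}q_{r,\ell-1}\mathbb E|Z_r|^2=\lim\operatorname{tr}G_{\ell-1},$$
which also rules it out. Conversely, if all $s'_{r\ell}=-\infty$, the inequality is an equality. This proves the characterization of norm preservation stated after Theorem 5.

Define a tree model by $z_0\sim\mathcal N(0,K_0)$ and
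$$z_\ell=\sum_{j=1}^nW_jh^{j}_{\ell-1},\qquad h_\ell=\sigma(z_\ell),$$
where the $h^j_{\ell-1}$ are independent copies of $h_{\ell-1}$. Ranges III and IV carry no energy in the limit. Steps 1 and 2 of Appendix A and Lemma 6 therefore prove (8) with $\mu_\ell$ replaced by the law of $h_\ell$. The bound on $x_j$ is now simply $|v|^2/n$.

Write $z_\ell=(x_\ell,y_\ell)$ and $k^n_\ell=\mathbb E[\sigma(x_\ell)\sigma(y_\ell)]$. Each coordinate of $h_\ell$ has second moment $1$. So $k^n_\ell$ and the normalized kernel of the network have the same limit $k_\ell$. Symmetry gives
$$k^n_\ell-k^n_{\ell-1}=(1-b)\,\mathbb E(x_\ell y_\ell)_-\ge0.\tag{12}$$

### C.2. The Limiting Walk

Let $\hat S$ be the real random walk with steps $\xi_i+\log\hat g_i$, so that $\hat S_{r\ell}$ converges to $t_{r\ell}$. The array $t$ is stationary, and its restrictions to $[0,m]$ and $[m,\infty)$ are independent. Moreover, $t_{r\ell}=t_{rm}+t_{m\ell}$ whenever the right side is defined. For real walks, a stronger form of the next lemma is due to Stone (1969).

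**Lemma 7.** If (7) fails, then $\sum_\ell e^{-t_\ell}<\infty$ with positive probability. If (7) holds, then either $t_1=0$ almost surely, or almost surely $t_\ell<-2\log\ell$ infinitely often.

*Proof.* We use two facts about a real random walk $X$ (Feller, 1971, XII.6–7). The first is the Sparre Andersen identity
$$\sum_{\ell\ge0}x^\ell\,\mathbb P(X_1,\dots,X_\ell>0)=\exp\sum_{\ell\ge1}\frac{x^\ell}{\ell}\mathbb P(X_\ell>0),\qquad 0\le x<1,$$
which also holds with weak inequalities. The second follows from the cyclic lemma. If $\tau_j$ is the $j$th strict descending ladder time, then for every interval $I$,
$$\mathbb P(\tau_j=\ell,\ X_\ell\in I)\le(j/\ell)\,\mathbb P(X_\ell\in I).$$

To pass to $t$, add $\pm\epsilon_n$ to each step of $\hat S$, with $\epsilon_n\downarrow0$ sufficiently slowly. The signs of any finite set of increments then converge to those of $t$, with zeros assigned the chosen sign. In particular, the first identity holds for $t$ coefficient by coefficient. Multiplying by $1-x$ and letting $x\uparrow1$ gives
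$$\mathbb P(t_\ell>0\ \forall\ell)=e^{-\sum_\ell\mathbb P(t_\ell\le0)/\ell},\qquad \mathbb P(t_\ell\ge0\ \forall\ell)=e^{-\sum_\ell\mathbb P(t_\ell<0)/\ell}.\tag{13}$$

Suppose that (7) fails, and let $B_m=\{t_{m\ell}\ge\epsilon\text{ for all }\ell>m\}$. For small $\epsilon>0$,
$$\mathbb P(B_0)\ge\mathbb P(t_1\ge\epsilon)\,\mathbb P(t_\ell>0\ \forall\ell)>0.$$
By Birkhoff's theorem, almost surely on $B_0$ the indices $m$ for which $B_m$ occurs have positive density. On $B_0$, additivity gives $t_\ell\ge\epsilon\,\#\{m<\ell:B_m\text{ occurs}\}$. The first claim follows.

Suppose that (7) holds. If the steps of $\hat S$ are asymptotically deterministic, then $t_\ell=\ell x$ for some $x\in[-\infty,0]$, and the claim is clear.

Otherwise there are $\epsilon>0$ and a subsequence along which no interval of length $\epsilon$ carries step mass above $1-\epsilon$. The Kolmogorov–Rogozin inequality (Petrov, 1975, Ch. III) then gives
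$$\mathbb P(\hat S_{0\ell}\in I)\le C(1+|I|)/\sqrt\ell$$
for all intervals $I$. Thus $\sum_\ell\mathbb P(t_\ell=0)/\ell<\infty$.

Set $\tau_0=0$ and $\tau_j=\min\{\ell>\tau_{j-1}:t_{\tau_{j-1},\ell}<0\}$. By (13), these times are all finite. The increments between them are IID in $[-\infty,0)$. So $t_{\tau_j}\le-cj$ for all large $j$, with a constant $c>0$.

For such $j$, the inequality $t_{\tau_j}\ge-2\log\tau_j$ forces $j\le(2/c)\log\tau_j$. But the cyclic lemma and the concentration bound give
$$\sum_\ell\ \sum_{j\le(2/c)\log\ell}\mathbb P(\tau_j=\ell,\ t_\ell\ge-2\log\ell)\le C\sum_\ell\frac{(1+\log\ell)^3}{\ell^{3/2}}<\infty.$$
The Borel–Cantelli lemma completes the proof. ∎

### C.3. If the Series Converges

Given the weights, $h_L=(\Phi(X),\Phi(Y))$, where $X,Y$ are the vectors of Gaussian leaves and $\Phi$ is Lipschitz. Gaussian interpolation gives
$$1-k^n_L(\rho)=\int_\rho^1\mathbb E_\tau\langle\nabla\Phi(X),\nabla\Phi(Y)\rangle\,d\tau,$$
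where $\tau$ is the correlation at each leaf. Each leaf has one path to the root. Following one such path, the integrand equals
$$\mathbb E_\tau\Big[\prod_{\ell=1}^LnW_\ell^2\ \prod_{\ell=0}^L\sigma'(x_\ell)\sigma'(y_\ell)\Big].\tag{14}$$
The expression inside is nonnegative, so we may restrict it to any event.

Along the path, $z_\ell=W_\ell\sigma(z_{\ell-1})+z'_\ell$. The vectors $z'_\ell$ are independent of $z_0$ and of the path weights, and $\mathbb E|z'_\ell|\le\sqrt2$. Put
$$\varepsilon_\ell=\operatorname{sign}(x_0W_1\cdots W_\ell),\qquad g_\ell=\sigma'(\varepsilon_\ell),\qquad X_\ell=\sum_{i=1}^\ell\log(|W_i|g_{i-1}).$$
Change measure by the density $g_L^2\prod_{\ell=1}^LnW_\ell^2g_{\ell-1}^2$. Under the new measure, $(X_\ell)$ has the law of $(\hat S_{0\ell})$. It is independent of the $z'_\ell$ and of the pair $\{z_0,-z_0\}$.

Suppose that $z_0\in\pm[\lambda,\infty)^2$ and $\sum_{\ell\le L}e^{-X_\ell}|z'_\ell|<\lambda$. By induction, both coordinates of $\varepsilon_\ell e^{-X_\ell}z_\ell$ are at least $\lambda-\sum_{i\le\ell}e^{-X_i}|z'_i|>0$. Hence $\sigma'(x_\ell)=\sigma'(y_\ell)=g_\ell$ throughout. By Markov's inequality, (14) is at least
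$$\tfrac12\,\mathbb P_\tau\big(z_0\in\pm[\lambda,\infty)^2\big)\ \mathbb P\Big(\sum_{\ell\le L}e^{-\hat S_{0\ell}}<\lambda/3\Big).$$
Letting $n\to\infty$ gives, for every $L$,
$$1-k_L(\rho)\ge\tfrac12\,\mathbb P\Big(\sum_{\ell\ge1}e^{-t_\ell}<\lambda/3\Big)\int_\rho^1\mathbb P_\tau\big(z_0\in\pm[\lambda,\infty)^2\big)\,d\tau .$$
By Lemma 7, the right side is positive for large $\lambda$.

### C.4. If the Series Diverges

Suppose for a contradiction that $k_\infty=\lim_\ell k_\ell<1$, and put $\delta=(1-k_\infty)/2$.

**Step 1: comparison with a linear tree.** Fix $m$ and set $\tilde h_m=h_m$. Above level $m$, replace $\sigma$ at each node by multiplication by an independent $g$, uniform on $\{\gamma,\gamma a\}$:
$$\tilde z_\ell=\sum_jW_j\tilde h^j_{\ell-1},\qquad\tilde h_\ell=g\tilde z_\ell .$$
Let $D(V,V')$ be the supremum of $|\mathbb Ef(V)-\mathbb Ef(V')|$ over even $f$ with $1$-Lipschitz gradient. Replacing summands one at a time, and using $n\mathbb EW^2=\mathbb Eg^2=1$, gives
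$$D(gz_\ell,g\tilde z_\ell)\le D(z_\ell,\tilde z_\ell)\le D(h_{\ell-1},\tilde h_{\ell-1}).$$

For symmetric $z=(x,y)$ and even $f$, the value of $\mathbb Ef(gz)$ is unchanged if we take $g=\sigma'(x+y)$, breaking ties by a fair coin. With this choice,
$$|\sigma(z)-gz|\le\sqrt2\,\min(|x|,|y|)\,1_{xy<0}.$$
Since $|\nabla f(w)|\le|w|$, we obtain $D(\sigma(z),gz)\le3\mathbb E(xy)_-$. By (12), these errors telescope.

The function $F(x,y)=(xy)_-^2/(x^2+y^2)$ is even and homogeneous of degree two. It has a Lipschitz gradient, and $0\le F\le(xy)_-$. Consequently, for every $L>m$,
$$\limsup_n\mathbb EF(\tilde h_L)=\limsup_n\mathbb EF(\tilde z_L)\le C(k_\infty-k_m),\tag{15}$$
where $C$ depends only on $a$.

**Step 2: no single term dominates.** Write $\tilde h_L=\sum_\pi\Lambda_\pi h^\pi$. Here $\pi$ runs over the nodes at level $m$, and $\Lambda_\pi$ is the product of the factors $Wg$ above $\pi$. Put $w_\pi=\Lambda_\pi^2|h^\pi|^2$ and $M=\sum_\pi w_\pi$, so that $\mathbb EM=2$.

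Let $\mathbb Q$ bias the tree by $M/2$ and then mark $\pi$ with probability $w_\pi/M$. Under $\mathbb Q$, the vector $h^\pi$ is biased by its squared norm. Independently, the variables $\log|Wg|$ along the marked path are steps of $\hat S$. Everything off the path keeps its original law.

Fix $J$, and call $\pi$ *dominant* if $w_\pi>0$ and $w_\pi\ge M/J$. We claim that
$$u_L:=\limsup_n\mathbb Q(\text{the marked node is dominant})\to0\qquad(L\to\infty).\tag{16}$$

Let $w^{(r)}$ be the weight of the marked node within the subtree rooted at its ancestor at level $r$. Dominance at level $L$ implies dominance in each such subtree, so $u_L$ is nonincreasing. A subtree has at most $J$ dominant nodes. Therefore
$$\mathbb Q(\text{dominant at level }r,\ w^{(r)}\le r^{-2})\le Jr^{-2}.$$
For $r_0>m$, it follows that
$$u_L\le J\sum_{r\ge r_0}r^{-2}+\limsup_n\mathbb Q\big(\log|h^\pi|+\hat S_{mr}>-\log r\text{ for all }r_0\le r\le L\big).\tag{17}$$

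Apply the tree version of (8) at level $m$ to
$$f_n(z)=|z|^2\,\mathbb E\,\chi\Big(\log|z|+\min_{r_0\le r\le L}(\hat S_{mr}+\log r)\Big),$$
where $\chi$ is $1$-Lipschitz and $1_{[0,\infty)}\le\chi\le1_{[-1,\infty)}$. The sum $S_{jm}+\hat S_{mr}$ differs from $\hat S_{jr}$ by at most a constant depending on $m$ and $a$. So the last term in (17) is at most
$$\sum_{j\le m}\mathbb E\Big[|Y_{j,m+1}|^2;\ t_{jr}\ge-\log r-\log|Y_{j,m+1}|-C_m\text{ for all }r_0\le r\le L\Big].$$
Unless $t_1=0$ almost surely, this tends to zero as $L\to\infty$, by Lemma 7. Letting $r_0\to\infty$ then proves (16).

It remains to treat $t_1=0$. This forces $a=0$, because $\hat g$ must be constant. The steps of $\hat S$ tend to zero in probability. By (8), $\log|h^\pi|$ is tight under $\mathbb Q$.

Suppose that $u=\lim_Lu_L>0$. Choose $x$, independent of $L$, such that for each fixed $L$ and all large $n$, every $w^{(r)}$ lies in $[e^{-x},e^x]$ outside an event of $\mathbb Q$-probability at most $u/4$. Take $n$ along a subsequence attaining $u_L$. At each level $m<r\le L$, the unbiased subtree then has on average at least $ue^{-x}$ dominant nodes with weight in $[e^{-x},e^x]$. It therefore has such a node with probability at least $ue^{-x}/J$.

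Under $\mathbb Q$, the marked ancestor at level $r$ has $g=\gamma$ and $n-1$ unmarked children. These children supply a node of weight at least $e^{-x}$ with probability at least $ue^{-x}/(2J)$, independently over $r$. As $n\to\infty$, the remaining path changes these weights by factors tending to $1$. For large $L$, their sum exceeds $Je^x$ with probability at least $1-u/4$. Hence $u_L\le u/2$, a contradiction. This proves (16).

**Step 3: the two outputs disagree in sign.** The law of $h^\pi$ is invariant under exchanging its coordinates, and the weight immediately above $\pi$ supplies an independent sign. Condition on all $|\Lambda_\pi|$ and on all $|h^\pi_1\pm h^\pi_2|$. The sum and the difference of the coordinates of $\tilde h_L$, each divided by $\sqrt2$, are then independent Rademacher sums.

Write their variances as $(1-\kappa)M$ and $\kappa M$. Since $\mathbb E[\kappa M]=1-k_m^n$, we have $\mathbb E_{\mathbb Q}\kappa\ge\delta-o(1)$. Hence
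$$\mathbb Q(\kappa\ge\delta/2)\ge\delta/2-o(1).$$

The function $F$ is positive whenever the difference exceeds the sum in absolute value. For independent Gaussians with variances $1-\kappa$ and $\kappa$, its mean is therefore bounded below uniformly over $\kappa\in[\delta/2,1]$. By Lindeberg's theorem and the fourth-moment bound for Rademacher sums, there are $J$ and $c>0$, depending only on $\delta$, such that the conditional mean of $F(\tilde h_L)$ is at least $cM$ on
$$\{\kappa\ge\delta/2,\ \max_\pi w_\pi<M/J\}.$$

Also, $\mathbb Q(\max_\pi w_\pi\ge M/J)$ is at most $J$ times the probability that the marked node is dominant. By (16), for large $L$,
$$\liminf_n\mathbb EF(\tilde h_L)\ge c\delta/2 .$$
This bound does not depend on $m$, so it contradicts (15) when $m$ is large. Therefore $k_\infty=1$. ∎
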